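# Approximation Thresholds for Fractional-Multiplicative Problems with Matrix Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum and the product of $p$ linear ratios are the trace and the determinant of $D(x)^{-1}C(x)$, where $C(x)$ and $D(x)$ are diagonal affine matrices. For fixed $p$, Depetrini and Locatelli gave a Fully Polynomial Time Approximation Scheme (FPTAS) for both. We ask what survives when the matrices are symmetric, positive definite over a feasible polytope, and have off-diagonal entries on the edges of a fixed graph $G$. We show that the trace can be minimized in polynomial time within a factor $(1+\varepsilon)(\operatorname{tw}(G)+1)$, where $\operatorname{tw}$ denotes treewidth. Unless P = NP, the constant $\operatorname{tw}(G)+1$ is optimal for all chordal graphs and all graphs of treewidth at most three. The threshold is thus exactly $2$ for tridiagonal matrices and exactly $p$ for full ones. Under the same hypothesis, the threshold is linear in the treewidth for planar graphs, it is polynomially related to the treewidth for all graphs, and only the diagonal pattern admits an approximation scheme.

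KEYWORDS: Fractional Programming, Generalized Eigenvalues, Treewidth, Hardness of Approximation

## 1 Introduction

We study optimization problems whose objective is the sum or the product of the eigenvalues of a ratio of two matrices. Let $G$ be a graph on $V=\{1,\dots,p\}$. Let $\mathbb S(G)$ be the space of real symmetric $p\times p$ matrices $M$ such that $M_{ij}=0$ whenever $i\ne j$ are not adjacent. The problems are

$$\min_{x\in P}\ \Lambda_{i=1}^p\,\lambda_i(x),\qquad P=\{x\in\mathbb R^n:\ Ax\ge b,\ x\ge0\},\tag{1}$$

where $\Lambda\in\{\sum,\prod\}$, the values $\lambda_1(x)\ge\dots\ge\lambda_p(x)$ are the roots of $\det(C(x)-\lambda D(x))=0$, and

$$C(x)=C_0+\sum_{j=1}^n x_jC_j,\qquad D(x)=D_0+\sum_{j=1}^n x_jD_j,\qquad C_j,D_j\in\mathbb S(G).$$

The graph $G$ is *fixed*. All data are rational, and $N$ denotes their encoding length. Until Section 5 we deal with the sum,

$$F(x)=\sum_{i=1}^p\lambda_i(x)=\operatorname{tr}\big(D(x)^{-1}C(x)\big),$$

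whose minimum value over $P$ is denoted by $F_*$. The following assumption is always in force.

**Assumption 1** *The set $P$ is nonempty and bounded, and $C(x)$ and $D(x)$ are positive definite for all $x\in P$.*

An algorithm is not required to verify this assumption. All the hard instances constructed below satisfy it.

The two extreme choices of $G$ have received attention.

- If $G$ has no edges, the $\lambda_i(x)$ are the ratios $C_{ii}(x)/D_{ii}(x)$, and (1) is Linear Fractional-Multiplicative Programming (LFMP). It is NP-hard already for $p=2$ [11], and Depetrini and Locatelli [6] proved that it has an FPTAS. Later schemes cover wider classes of functions of a few linear forms (see, e.g., [8, 12, 18]). They rest on monotonicity and growth conditions, which $F$ does not satisfy as a function of off-diagonal entries.
- If $G$ is complete, we have a general matrix ratio. Such ratios occur in multi-antenna transmission and in estimation, and the methods developed there guarantee stationary points [3, 17]. The largest eigenvalue $\lambda_1$ is quasiconvex and can be minimized efficiently [2, 13]. Since $\lambda_1\le F\le p\lambda_1$, this approximates $F_*$ within any factor larger than $p$.

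We are not aware of earlier work that improves on the factor $p$ for non-diagonal patterns, or shows that it is necessary. To state our results we need a definition.

**Definition 1** *A point $\tilde x\in P$ is an $\alpha$-approximate solution if $F(\tilde x)\le\alpha F_*$. The threshold $\tau(G)$ is the infimum of the constants $\alpha\ge1$ for which some polynomial time algorithm returns an $\alpha$-approximate solution of every instance with pattern $G$.*

The result of [6] gives $\tau(G)=1$ for graphs of treewidth zero. We will prove that every graph satisfies

$$\tau(G)\le\operatorname{tw}(G)+1.$$

We will also prove that, unless P = NP, equality holds when $G$ is chordal or has treewidth at most three. In particular, we obtain the following exact values.

| Pattern | Threshold (if P ≠ NP) |
|---|---|
| diagonal [6] | $1$ |
| tridiagonal, $p\ge2$ | $2$ |
| banded, with half-bandwidth $w<p$ | $w+1$ |
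| block diagonal (a sum of matrix ratios) | order of the largest block |
| full | $p$ |

For the remaining graphs our bounds need not coincide. They still show, if P ≠ NP, that $\tau$ is bounded on a family of graphs exactly when the treewidth is bounded.

The lower bounds rest on a fact of independent interest. For positive semidefinite matrices of any *fixed* order $k\ge2$ ranging over a polytope, it is NP-hard to tell whether one of them has rank one or all of them have rank $k$.

Section 2 relates the eigenvalues to a family of convex regions, and Section 3 turns this relation into an algorithm. Section 4 contains the lower bounds. Section 5 deals with products, maximization and well-conditioned denominators.

## 2 A parametric relaxation

Let $w=\operatorname{tw}(G)$ and $q=\lceil p/(w+1)\rceil$. For a symmetric matrix $M$, we write $n_+(M)$ for the number of its positive eigenvalues and $M[W]$ for its principal submatrix indexed by $W$. Sylvester's law of inertia gives

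$$n_+\big(C(x)-\gamma D(x)\big)=|\{j:\ \lambda_j(x)>\gamma\}|\qquad\forall\,x\in P.\tag{2}$$

We begin by bounding the range of the eigenvalues.

**Observation 1** *An integer $R\ge2$ such that*

$$R^{-1}I\preceq C(x)\preceq RI,\qquad R^{-1}I\preceq D(x)\preceq RI\qquad\forall\,x\in P$$

*can be computed in polynomial time. In particular, $R^{-2}\le\lambda_i(x)\le R^2$.*

**Proof.** The encoding length of a vertex of $P$ is bounded by a known polynomial in $N$. The same is then true of the traces and determinants of $C$ and $D$ at a vertex. The eigenvalues of a positive definite matrix $M$ of order $p$ lie between $\det M/(\operatorname{tr}M)^{p-1}$ and $\operatorname{tr}M$. This gives the inequalities at the vertices, and convex combinations preserve them. □

We call $S=(S_1,\dots,S_q)$ *admissible* if $S_i\subseteq V$ and $|S_i|\le(w+1)(i-1)$ for all $i$. For such an $S$ and a positive vector $\gamma=(\gamma_1,\dots,\gamma_q)$, we define the convex region

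$$P'(\gamma,S)=\big\{x\in P:\ \big(C(x)-\gamma_iD(x)\big)[V\setminus S_i]\preceq0,\ \ i=1,\dots,q\big\}.$$

For diagonal matrices these constraints are upper bounds on single ratios, as in [6].

**Observation 2** *If $S$ is admissible and $x\in P'(\gamma,S)$, then $F(x)\le(w+1)\sum_{i=1}^q\gamma_i$.*

**Proof.** The matrix $C(x)-\gamma_iD(x)$ is negative semidefinite on a subspace of codimension $|S_i|$, so it has at most $(w+1)(i-1)$ positive eigenvalues. By (2), $\lambda_j(x)\le\gamma_i$ for all $j>(w+1)(i-1)$. Split the eigenvalues into consecutive groups of size $w+1$, the last one possibly smaller, and use this bound on the $i$-th group. □

We also need to know that an optimal solution lies in one of these regions with small values $\gamma_i$. This is where the treewidth enters.

Recall that a tree decomposition of $G$ assigns a bag $X_s\subseteq V$ to each node $s$ of a tree. Every vertex and every edge is contained in some bag, and the bags containing a given vertex form a subtree. The treewidth is the smallest $w$ for which all bags can have at most $w+1$ elements. The next proof adapts the packing and covering argument for tree decompositions in [15].

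**Lemma 1** *If $\operatorname{tw}(G)\le w$ and $M\in\mathbb S(G)$, then there is a set $S\subseteq V$ such that*

$$|S|\le(w+1)\,n_+(M),\qquad M[V\setminus S]\preceq0.$$

**Proof.** We use induction on $n_+(M)$. If it is zero, take $S=\emptyset$.

Otherwise, root a tree decomposition whose bags have at most $w+1$ elements. Let $V_s$ be the union of the bags in the subtree rooted at $s$. Let $U_s$ be $V_s$ minus the bag of the parent of $s$, with $U_s=V$ at the root. A vertex of $U_s$ occurs only in bags of the subtree rooted at $s$, so all its neighbors belong to $V_s$.

Choose a deepest node $s$ for which $M[U_s]$ has a positive eigenvalue, and let $W=V\setminus V_s$. The sets $U_s$ and $W$ are disjoint and no edge joins them, so $M[U_s\cup W]$ is block diagonal. By interlacing,

$$n_+(M)\ge n_+(M[U_s])+n_+(M[W])\ge1+n_+(M[W]).$$

The induction hypothesis, applied to the subgraph induced by $W$, gives $S'\subseteq W$ with $|S'|\le(w+1)(n_+(M)-1)$ and $M[W\setminus S']\preceq0$.

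Let $S=X_s\cup S'$. Then $V\setminus S$ is the disjoint union of $W\setminus S'$ and the sets $U_{s'}$, where $s'$ ranges over the children of $s$. No edge joins two of these sets, and $M[U_{s'}]\preceq0$ by the choice of $s$. Hence $M[V\setminus S]\preceq0$. □

## 3 An approximation algorithm

The algorithm combines the geometric grid of [6] with an enumeration of the admissible tuples. Since the regions are not polyhedral, we use the ellipsoid method in the following form [9, Theorem 3.2.1 and its proof]. Let $K\subseteq\mathbb R^d$ be a closed convex set, contained in a known ball of radius $\rho$ and given by an exact separation oracle. For any $v\in(0,1)$, the method returns a rational point of $K$ or certifies that $\operatorname{vol}K<v$, in oracle time polynomial in $d$, $\log\rho$ and $\log(1/v)$.

Exact separation for $P'(\gamma,S)$ takes polynomial time. Given a rational $x\in P$, symmetric Gaussian elimination either confirms the $i$-th matrix inequality or finds a rational vector $y$, vanishing on $S_i$, with $y^T(C(x)-\gamma_iD(x))y>0$. Such a vector gives a violated linear inequality.

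We work in the affine hull of $P$, parametrized by $d=\dim P$ of the coordinates. The case $d=0$ is trivial. The bounds on the size of vertices give a radius $\rho$ and a positive lower bound $v_0\le1$ on $\operatorname{vol}P$, both of polynomial encoding length. Let $\varepsilon\in(0,1]$.

**Algorithm `AppMatrix`**

**Initialization** Compute $R$ and set

$$\eta=\frac1{\lceil3/\varepsilon\rceil},\qquad\theta=\frac{\eta}{2R^4},\qquad\Gamma=\{R^{-2}(1+\eta)^j:\ j=0,1,\dots\}\cap[0,2R^2].$$

List all the pairs $(\gamma,S)$ with $\gamma\in\Gamma^q$ and $S$ admissible. Let $\tilde x$ be a vertex of $P$.

**Step 0.** Remove a pair $(\gamma,S)$ from the list.

**Step 1.** Run the ellipsoid method on $P'(\gamma,S)$ with $v=\theta^dv_0$.

**Step 2.** If it returns a point $x$ with $F(x)<F(\tilde x)$, replace $\tilde x$ by $x$.

**Step 3.** Return $\tilde x$ if the list is empty, and otherwise repeat from Step 0.

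**Theorem 1** *For fixed $G$ and under Assumption 1, Algorithm `AppMatrix` runs in time polynomial in $N$ and $1/\varepsilon$ and returns a $(1+\varepsilon)(\operatorname{tw}(G)+1)$-approximate solution.*

**Proof.** There are at most $2^{pq}|\Gamma|^q$ pairs, and $|\Gamma|=O(\varepsilon^{-1}\log R)$. The elements of $\Gamma$ and the number $v$ have encoding length polynomial in $N$ and $1/\varepsilon$. This proves the time bound.

Let $x^*$ be optimal and let $\lambda_i^*=\lambda_i(x^*)$. By (2), the matrix $C(x^*)-\lambda_i^*D(x^*)\in\mathbb S(G)$ has at most $i-1$ positive eigenvalues. Lemma 1 therefore gives an admissible $S$ such that

$$\big(C(x^*)-\lambda_i^*D(x^*)\big)[V\setminus S_i]\preceq0,\qquad i=1,\dots,q.$$

Choose $\gamma_i\in\Gamma$ with $(1+\eta)\lambda_i^*\le\gamma_i\le(1+\eta)^2\lambda_i^*$. By Observation 1,

$$\big(C(x^*)-\gamma_iD(x^*)\big)[V\setminus S_i]\preceq-\eta R^{-3}I,$$

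while $C(x)-\gamma_iD(x)\preceq RI$ for every $x\in P$. Since $\theta R\le(1-\theta)\eta R^{-3}$, it follows that

$$(1-\theta)x^*+\theta P\subseteq P'(\gamma,S).$$

This region has volume at least $\theta^dv_0$, so Step 1 finds a point $x$ in it. By Observation 2,

$$F(\tilde x)\le F(x)\le(w+1)(1+\eta)^2\sum_{i=1}^q\lambda_i^*\le(w+1)(1+\varepsilon)F_*.\qquad\square$$

## 4 The complexity of the problem

Observation 2 charges $w+1$ eigenvalues to a single parameter. We now show that this loss cannot be avoided in general, starting with complete graphs.

### 4.1 Full matrices

Fix $k\ge2$ and let $r=k-1$. Let $\varphi$ be a 3-CNF formula in the variables $\xi_1,\dots,\xi_m$, with distinct variables in each clause.

We encode an assignment in the digits of one number and linearize the powers of that number. For the square, this is the device of Pardalos and Vavasis [14] and Matsui [11], and the case $k=2$ below is essentially theirs. For higher powers we use the products of constraints of Sherali and Adams [19]. The idea of handling higher degrees by multiplying certificates for quadratic factors appears in the extended formulations of cyclic polytopes in [1].

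We compute with real functions on $\{0,1\}^m$, written as multilinear polynomials, so that $\xi_j^2=\xi_j$. A literal is a function $\xi_j$ or $1-\xi_j$. Let $\mathcal E$ consist of

- the constant $1$;
- all literals;
- for each clause, the sum of its literals minus $1$.

Let $\mathcal K_d$ be the convex cone generated by the products of $d$ elements of $\mathcal E$. Then $\mathcal K_d\subseteq\mathcal K_{d+1}$ and $\mathcal K_d\cdot\mathcal K_{d'}\subseteq\mathcal K_{d+d'}$. Finally, let

$$t=1+\sum_{j=1}^m17^j\xi_j.$$

**Lemma 2** *For every real $a$ we have $(t-a)^2\in\mathcal K_2$. If $\varphi$ is unsatisfiable, then also $(t-a)^2-1\in\mathcal K_2$.*

**Proof.** Write $f\unrhd g$ if $f-g\in\mathcal K_2$. Let $z\in\{0,1\}^m$ minimize $|t(z)-a|$, and let $e=t(z)-a$. Let $u_j$ be the literal of $\xi_j$ that vanishes at $z$. Then $t-a=e+\sum_js_ju_j$ with $s_j=\pm17^j$, and

$$(t-a)^2=e^2+\sum_j\beta_ju_j+2\sum_{i<j}s_is_ju_iu_j,\qquad\beta_j=(e+s_j)^2-e^2.\tag{3}$$

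The choice of $z$ gives $\beta_j\ge0$ for all $j$.

If $\beta_j<s_j^2/4$, then $-s_j^2\le2es_j<-3s_j^2/4$, and so

$$\tfrac38|s_j|<|e|\le\tfrac12|s_j|.$$

This can happen for at most one index $j$. For that index,

$$e^2+\beta_ju_j=e^2(1-u_j)+(e+s_j)^2u_j\unrhd\tfrac14s_j^2u_j.$$

Whether or not such an index exists, we obtain

$$e^2+\sum_j\beta_ju_j\unrhd\tfrac14\sum_js_j^2u_j.$$

For the cross terms we have $s_is_ju_iu_j\unrhd-|s_is_j|u_j$, because $u_j$, $u_iu_j$ and $(1-u_i)u_j$ belong to $\mathcal K_2$. Moreover, $2\sum_{i<j}|s_i|\le|s_j|/8$. Substituting in (3),

$$(t-a)^2\unrhd\tfrac18\sum_js_j^2u_j\unrhd\sum_ju_j\unrhd0.$$

If $\varphi$ is unsatisfiable, then $z$ violates a clause. The literals of that clause are among the $u_j$, so $\sum_ju_j\unrhd1$. □

**Theorem 2** *Fix $k\ge2$. From $\varphi$ one can compute in polynomial time a nonempty polytope $P\subseteq[0,1]^n$, given by inequalities, and a symmetric $k\times k$ affine matrix $H(x)$ with the following properties.*

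1. *For every $x\in P$, $H(x)$ is positive semidefinite and its entries are at least $1$.*
2. *If $\varphi$ is satisfiable, then $H(x)$ has rank one for some $x\in P$.*
3. *If $\varphi$ is unsatisfiable, then $H(x)\succeq I$ for all $x\in P$.*

**Proof.** Introduce a variable $x_J$ for each nonempty $J\subseteq\{1,\dots,m\}$ with $|J|\le2r$. Let $L_x$ be the linear functional on multilinear polynomials of degree at most $2r$ defined by $L_x(1)=1$ and $L_x(\prod_{j\in J}\xi_j)=x_J$. Set

$$P=\{x:\ L_x(f_1\cdots f_{2r})\ge0\ \ \forall\,f_1,\dots,f_{2r}\in\mathcal E\},\qquad\bar H(x)=\big(L_x(t^{i+j})\big)_{i,j=0}^r.$$

Both have polynomial size, because $r$ is fixed. The functions $\prod_{j\in J}\xi_j$ and

$$1-\prod_{j\in J}\xi_j=\sum_{j\in J}(1-\xi_j)\prod_{i\in J,\ i<j}\xi_i$$

belong to $\mathcal K_{2r}$, so $P\subseteq[0,1]^n$.

Let $T=17^{m+1}$. The multilinear expansion of $t^l$ has constant term $1$ and nonnegative coefficients with sum at most $T^l$. Hence the entries of $\bar H(x)$ lie in $[1,T^{2r}]$ for $x\in P$.

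If $z$ satisfies $\varphi$, then evaluation at $z$ is a functional $L_x$ with $x\in P$, and $\bar H(x)=(t(z)^{i+j})$ has rank one. In particular, $P$ can be empty only if $\varphi$ is unsatisfiable. We detect this case by linear programming and then output a single point and the constant matrix $I+\mathbf 1\mathbf 1^T$. From now on $P\ne\emptyset$.

Let $x\in P$ and $y=(y_0,\dots,y_r)\neq0$. Let $y_d$ be the last nonzero coordinate of $y$, and let $\zeta_1,\dots,\zeta_d$ be the complex roots of $g(\zeta)=\sum_iy_i\zeta^i$. Since $t$ is real valued,

$$g(t)^2=y_d^2\prod_{l=1}^d\Big((t-\operatorname{Re}\zeta_l)^2+(\operatorname{Im}\zeta_l)^2\Big).$$

By Lemma 2 each factor belongs to $\mathcal K_2$. Thus $g(t)^2\in\mathcal K_{2r}$, and $y^T\bar H(x)y=L_x(g(t)^2)\ge0$.

If $\varphi$ is unsatisfiable, each factor belongs to $1+\mathcal K_2$. Their product then belongs to $1+\mathcal K_{2r}$, and

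$$y^T\bar H(x)y\ge y_d^2.\tag{4}$$

In this case $\bar H(x)$ is positive definite. Its determinant is the product of its pivots, and the pivot of index $d$ is the minimum of $y^T\bar H(x)y$ subject to $y_d=1$ and $y_{d+1}=\dots=y_r=0$. By (4), $\det\bar H(x)\ge1$. All the eigenvalues are at most $kT^{2r}$, so the smallest is at least $(kT^{2r})^{-r}$.

The matrix $H=(kT^{2r})^r\bar H$ has the three required properties. □

We now use a ratio as a smooth substitute for the rank, a familiar device in rank minimization (see, e.g., [20]).

**Theorem 3** *If P ≠ NP, the complete graph $K_k$ has threshold $\tau(K_k)=k$.*

**Proof.** The upper bound is Theorem 1. For the lower bound we may assume $k\ge2$. Given $\alpha<k$, choose a rational $\delta\in(0,1)$ with $\alpha(1+k\delta)<k(1-\delta)$. Take $P$ and $H$ from Theorem 2 and let

$$C(x)=H(x)+\delta^2I,\qquad D(x)=H(x)+\delta I.$$

Assumption 1 holds. An eigenvalue $h$ of $H(x)$ contributes $(h+\delta^2)/(h+\delta)$ to $F(x)$. This quantity is always below $1$, equals $\delta$ for $h=0$, and is at least $1-\delta$ for $h\ge1$.

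Hence $F_*\le1+k\delta$ if $\varphi$ is satisfiable, and $F_*\ge k(1-\delta)$ otherwise. The value of an $\alpha$-approximate solution distinguishes the two cases. □

### 4.2 Sparse matrices

To transfer the lower bound to other patterns, we add a large multiple of a positive semidefinite matrix $B$ to the numerator and a much larger multiple to the denominator. Only the restriction of the ratio to the kernel of $B$ then matters.

The condition in the next lemma is modeled on the transversality condition of Colin de Verdière [5] (see also [10]). The triangular grids used afterwards also come from [5], where they serve to produce eigenvalues of high multiplicity.

**Lemma 3** *Let $B\in\mathbb S(G)$ be rational and positive semidefinite, and let the columns of the rational $p\times k$ matrix $U$ be a basis of its kernel. Let $G'$ be a graph on $k\ge1$ vertices such that*

$$\mathbb S(G')\subseteq\{U^TMU:\ M\in\mathbb S(G)\}.$$

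*Then $\tau(G)\ge\tau(G')$.*

**Proof.** Consider an instance $(P,C',D')$ with pattern $G'$ and objective $F'$, and fix a rational $\eta\in(0,1)$. By solving linear systems we find affine matrices $\tilde C(x),\tilde D(x)\in\mathbb S(G)$ with $U^T\tilde CU=C'$ and $U^T\tilde DU=D'$.

Complete $U$ to a nonsingular rational matrix $Q$, scaling the new columns so that $Q^TBQ=0\oplus B'$ with $B'\succeq I$. Take $R$ as in Observation 1 for $C'$ and $D'$. Enlarge it, keeping its encoding length polynomial, so that it also bounds the spectral norms of $Q^T\tilde CQ$ and $Q^T\tilde DQ$ over $P$. Define

$$\Omega=\frac{2pR^3}{\eta^2},\qquad C=\tilde C+\Omega B,\qquad D=\tilde D+\Omega^2B.$$

At a vector $(y,z)\in\mathbb R^k\times\mathbb R^{p-k}$, the quadratic forms of $Q^TCQ$ and $C'\oplus\Omega B'$ differ in absolute value by at most

$$2R\|y\|\|z\|+R\|z\|^2\le\frac\eta R\|y\|^2+\frac{2R^3}\eta\|z\|^2\le\eta\big(y^TC'y+\Omega z^TB'z\big).$$

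Therefore

$$(1-\eta)(C'\oplus\Omega B')\preceq Q^TCQ\preceq(1+\eta)(C'\oplus\Omega B').$$

The same argument compares $Q^TDQ$ with $D'\oplus\Omega^2B'$. In particular, $(P,C,D)$ is an instance with pattern $G$ that satisfies Assumption 1.

On positive definite matrices, $\operatorname{tr}(D^{-1}C)$ is increasing in $C$, decreasing in $D$, and invariant under a common congruence. For the two block diagonal matrices its value is $F'(x)+(p-k)/\Omega$. Since $(p-k)/\Omega\le\eta R^{-2}\le\eta F'(x)$, we obtain

$$\frac{1-\eta}{1+\eta}F'(x)\le F(x)\le\frac{(1+\eta)^2}{1-\eta}F'(x)\qquad\forall\,x\in P.$$

An $\alpha$-approximate solution for $F$ is thus $\alpha(1+\eta)^3(1-\eta)^{-2}$-approximate for $F'$. As $\eta$ is arbitrary, the result follows. □

Recall that a minor of a graph is obtained by deleting vertices, deleting edges and contracting edges.

**Observation 3** *If $G'$ is a minor of $G$ with at least one vertex, then $\tau(G)\ge\tau(G')$.*

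**Proof.** We apply Lemma 3 to each operation, writing $e_i$ for the unit vectors.

- To delete an edge, take $B=0$ and $U=I$.
- To delete the vertex $i$, take $B=e_ie_i^T$ and the basis $\{e_l:\ l\ne i\}$.
- To contract the edge $ij$, take $B=(e_i-e_j)(e_i-e_j)^T$ and the basis $\{e_i+e_j\}\cup\{e_l:\ l\ne i,j\}$.

In the last case $U^TMU$ is obtained from $M$ by adding together rows $i,j$ and columns $i,j$. This produces every matrix whose pattern is the contracted graph. □

Planar graphs have no $K_5$ minor, so complete minors say little about them. However, planar patterns can still simulate full matrices of any order.

**Observation 4** *If $G$ has the $k\times2k$ grid as a minor, then $\tau(G)\ge\tau(K_k)$.*

**Proof.** Let $\Delta_k$ be the graph with vertices $(i,j)$, $1\le i\le j\le k$, in which $(i,j)$, $(i,j-1)$ and $(i+1,j)$ form a triangle whenever $i<j$. Define a positive semidefinite $B\in\mathbb S(\Delta_k)$ by

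$$z^TBz=\sum_{i<j}(z_{ij}-z_{i,j-1}-z_{i+1,j})^2.$$

A vector in its kernel is determined by the free coordinates $y_i=z_{ii}$ through

$$z_{ij}=u_{ij}(y)=\sum_{l=i}^j\binom{j-i}{l-i}y_l.$$

Let $U$ be the matrix of the map $y\mapsto z$. As $M$ ranges over the diagonal matrices, the quadratic form of $U^TMU$ ranges over the linear span of the squares $u_{ij}^2$.

We have $u_{ii}^2=y_i^2$. For $i<j$, the form $u_{ij}^2$ is $2y_iy_j$ plus a combination of monomials $y_ly_{l'}$ with $|l-l'|<j-i$. By induction on $j-i$, the squares span all quadratic forms in $y$. Lemma 3 gives $\tau(\Delta_k)\ge\tau(K_k)$.

By Observation 3, it remains to find $\Delta_k$ as a minor of the grid. Represent $(i,j)$ by the two adjacent grid points in row $i$ and columns $2j-i$ and $2j-i+1$. These pairs are disjoint. For $i<j$, the pairs representing $(i,j-1)$ and $(i,j)$ are consecutive in row $i$, and the pair representing $(i+1,j)$ shares a column with each of them. Contracting the pairs produces all the required edges. □

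We need three facts from graph theory.

- (a) A graph of treewidth $w$ has a $K_{w+1}$ minor if it is chordal or if $w\le3$ (see, e.g., [7, Chapter 12]).
- (b) A planar graph with no $s\times s$ grid minor has treewidth at most $6s-5$ [16].
- (c) Any graph with no $s\times s$ grid minor has treewidth $O(s^9\operatorname{polylog}s)$ [4].

Together with the results above, they give our main theorem.

**Theorem 4** *Assume P ≠ NP, and let $G$ have treewidth $w$. Then:*

1. *$\tau(G)=w+1$ if $G$ is chordal or $w\le3$;*
2. *$\lfloor w/12\rfloor\le\tau(G)\le w+1$ if $G$ is planar;*
3. *$c\,w^{1/10}\le\tau(G)\le w+1$ in all cases, for an absolute constant $c>0$;*
4. *$\tau(G)\ge2$ if $G$ has an edge.*

**Proof.** The upper bounds follow from Theorem 1. By Theorem 3 and Observations 3 and 4, we have $\tau(G)\ge k$ whenever $G$ has $K_k$ or the $2k\times2k$ grid as a minor. The first three claims now follow from (a), (b) and (c), respectively, using $\tau(G)\ge1$ for small $w$. The last claim is the case of a $K_2$ minor. □

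## 5 Some extensions

We first consider the other objectives treated in [6], and then the role of conditioning.

### 5.1 The product and the maximization problems

In the diagonal case, the sum and the product have an FPTAS both for minimization and for maximization [6]. Once $G$ has an edge, only the minimization of the sum keeps a constant factor. This needs just the case $k=2$ of Theorem 2.

**Observation 5** *Let $G$ have an edge. There is a constant $c>0$ such that, under Assumption 1, minimizing the product, maximizing the product and maximizing the sum are all NP-hard to approximate within a factor $2^{cN}$.*

**Proof.** We may assume that the edge is $\{1,2\}$. Take $(P,H)$ from Theorem 2 with $k=2$, and let $N_0$ be its encoding length. Let $\Theta$ be $1$ plus the sum of the absolute values of the coefficients of $H$. Set

$$\delta=2^{-N_0^2},\qquad M(x)=(H(x)+\delta I_2)\oplus I_{p-2}.$$

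If $\varphi$ is satisfiable, some $x\in P$ has $\det M(x)\le\delta\Theta$ and $\operatorname{tr}M(x)^{-1}\ge1/\delta$. Otherwise every $x\in P$ has $\det M(x)\ge1$ and $\operatorname{tr}M(x)^{-1}\le p$.

Use $(C,D)=(M,I)$ for the minimization problem and $(C,D)=(I,M)$ for the two maximization problems. In each case the gap is at least $1/(p\Theta\delta)=2^{N_0^2-O(N_0)}$, while $N=O(N_0^2)$. □

The same instances bear on the expectation, expressed in Section 5.3 of the preprint version of [6], that sums of scalar ratios with numerators of either sign have an FPTAS. The function

$$\frac{M_{22}(x)}{M_{12}(x)}-\frac{M_{12}(x)}{M_{11}(x)}=\frac{\det M(x)}{M_{11}(x)M_{12}(x)}$$

is positive over $P$. Its minimum is at most $\delta\Theta$ if $\varphi$ is satisfiable and at least $\Theta^{-2}$ otherwise. So no such scheme exists, for error relative to the optimal value, unless P = NP. We do not claim this remark as new, since it can also be derived from [11].

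### 5.2 Well-conditioned denominators

The denominators in Section 4 can have exponentially large condition numbers. The FPTAS of [6] tolerates this for diagonal matrices. A standard grid argument shows that our lower bounds for the sum depend on such ill-conditioning.

**Observation 6** *Fix $p$, let Assumption 1 hold, and let a bound $\kappa$ on the condition number of $D(x)$ over $P$ be given. Then $F$ can be minimized or maximized within a factor $1+\varepsilon$ in time polynomial in $N$, $\kappa$ and $1/\varepsilon$.*

**Proof.** Let $\varepsilon\le1$, $\eta=1/\lceil3/\varepsilon\rceil$ and $\hat D(x)=D(x)/\operatorname{tr}D(x)$. The entries of $\hat D(x)$ lie in $[-1,1]$, and $\hat D(x)\succeq I/(p\kappa)$.

Cover the range of the entries by polynomially many boxes of side $\eta/(p^2\kappa)$. The points $x\in P$ for which $\hat D(x)$ lies in a given box form a polytope. If this polytope is nonempty, fix a point $\bar x$ in it. Each of its points satisfies $\|\hat D(x)-\hat D(\bar x)\|\le\eta/(p\kappa)$, and hence

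$$(1-\eta)\hat D(\bar x)\preceq\hat D(x)\preceq(1+\eta)\hat D(\bar x).$$

On this polytope, the single linear ratio $\operatorname{tr}(\hat D(\bar x)^{-1}C(x))/\operatorname{tr}D(x)$ therefore lies between $(1-\eta)F(x)$ and $(1+\eta)F(x)$. Optimize it by linear programming, and return the point with the best value of $F$ over all boxes. The loss is at most $(1+\eta)/(1-\eta)\le1+\varepsilon$. □

## 6 Conclusions

Unless P = NP, the FPTAS for LFMP extends to no sparsity pattern other than the diagonal one. For the minimization of the sum, it is the case of treewidth zero of an algorithm with factor $(1+\varepsilon)(\operatorname{tw}(G)+1)$. The constant $\operatorname{tw}(G)+1$ cannot be improved for full, banded, block diagonal or other chordal patterns.

We have not determined $\tau(G)$ for every graph, and the first open cases have treewidth four. Since $\tau$ is monotone under minors, it would be interesting to find a combinatorial or algebraic description of it, and to decide whether it is always linear in the treewidth.
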